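# Consistency and Convergence Rates in Stochastically Constrained Simulation Optimization: A Trichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which classes of stochastically constrained simulation optimization (SO) problems can be solved at all, and how fast. A class is an arbitrary set of problems, each having an optimal solution, on a finite or infinite subset of the integer lattice. Runs are independent, and rates are asymptotic and hold problem by problem. Under Gaussian output, we show that every class lies in exactly one of three regimes. (I) Some algorithm has an error probability that decays exponentially in the total budget $w$. (II) No algorithm does, but the rate $e^{-\psi(w)}$ is attainable for every $\psi(w)=o(w)$. (III) Every algorithm has limit superior error probability at least $1/2$ on some problem. We characterize regime III for all classes, and regime I for classes whose solution sets are finite. One stage of sampling attains the rates of regime II, even under bounded variance alone. When solution sets are finite, two stages attain the rate of regime I, even under sub-Gaussian output. Regime III contains a two-variable class with linear cost and a convex, monotone constraint. Finally, for convex Lipschitz problems on compact mixed-integer domains, we characterize the classes on which an algorithm can be both asymptotically feasible and convergent. The algorithms use a description of the class, and we make no claim about their computing time.

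*Key words:* stochastic constraints; integer-ordered simulation optimization; consistency; convergence rates

## 1. INTRODUCTION

Let $\mathbb X$ be a finite or infinite subset of $\mathbb Z^d$. We study problems of the form

$$
\begin{aligned}
P:\ \text{minimize }\ & g(x)\\
\text{subject to }\ & h_i(x)\le 0,\quad i=1,\dots,c,\\
& x\in\mathbb X,
\end{aligned}
$$

where a simulation run at $x$ returns an unbiased observation of $(g(x),h_1(x),\dots,h_c(x))$. After $w$ runs, an algorithm reports a point $Z_w$. We want $Z_w$ to be feasible and globally optimal.

A convergence theorem in SO names a class of problems and proves that one algorithm solves every member. The class is usually described by conditions chosen to suit the algorithm, which leaves open whether those conditions are needed and whether the rate can be improved. We instead fix an arbitrary class and determine what the best algorithm can do on it. The class may encode any prior knowledge, such as convexity, monotonicity or a parametric form.

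**Remark 1.** The algorithm knows the class but not the problem. The constant in a rate, and the budget at which the rate takes hold, may depend on the problem. This is the usual meaning of a large-deviation rate in SO.

### 1.1. Questions Considered

Nagaraj and Pasupathy (2015) point out that a binding constraint makes plain sample-average approximation inconsistent, because the optimal point looks infeasible about half the time. Their algorithm, cgR-SPLINE, relaxes the constraints by a vanishing amount. Two of their assumptions matter here.

- The *gap assumption* says that the positive values of the constraint functions are bounded away from zero.
- The *level-set assumption* says that for each $x$, the set $\{y:g(y)\le g(x)+\lambda\}$ is finite for some $\lambda>0$.

They use both to obtain local convergence on unbounded domains. On finite domains they obtain global rates close to $\exp(-\text{const}\sqrt w)$, and they argue heuristically that this is the fastest possible. They also name mixed spaces as an open direction, since the gap assumption fails there. Their work suggests three questions.

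**Q.1** For exactly which classes does a consistent algorithm exist?

**Q.2** Which convergence rates can be the best attainable for a class, and when is the rate exponential?

**Q.3** On mixed spaces, when can an algorithm return truly feasible points that converge in value to the optimum?

## 2. COMPETING METHODS

The SO literature provides sufficient conditions. Andradóttir (2006) gives convergent random search on countably infinite sets, and Park and Kim (2011) handle stochastic constraints through penalties. On finite sets, exponential rates are known without stochastic constraints (Kleywegt et al. 2001) and with constraints that are not binding (Hunter and Pasupathy 2013, Faizal and Nair 2022). Recent work on finite sets asks which exponents adaptive rules can attain (Goldberger 2026, Li and Wan 2026). Our question is whether a positive exponent, or even consistency, is attainable for a given class.

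The closest result on consistency comes from hypothesis testing. Following Cover (1973), Dembo and Peres (1994) show that, under a moment condition, two sets of candidate means can be distinguished with finitely many errors exactly when they lie in disjoint $F_\sigma$ sets. Our Theorem 1 follows their pattern, and its algorithm is identification by enumeration in the sense of Gold (1967). Here, however, the algorithm chooses among infinitely many experiments, and the correct answer need not be unique.

Our criterion for exponential convergence is built from the max-min separation of Chernoff (1959), which also governs fixed-confidence best-arm identification (Garivier and Kaufmann 2016). We borrow the treatment of several correct answers from Degenne and Koolen (2019). Using a pilot to choose a verifying experiment resembles Karnin (2016). To our knowledge, no criterion for exponential convergence was known for arbitrary classes on infinite domains.

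Classifying all problem-wise rates is in the spirit of Bousquet et al. (2021), who do so for supervised learning. Infinite-armed bandits (de Heide et al. 2021, Gong and Sellke 2023) are a different model, in which anonymous alternatives are drawn from a reservoir. There, selection within a tolerance can have the intermediate rate $\exp(-\Theta(w/\log^2w))$.

## 3. SUMMARY

All three answers have the same form. The class must be a union of countably many *pieces*, each of which can be tested against simulation output. Negative results are proved for Gaussian output. Positive results hold under the weaker noise assumptions of Section 6.

### 3.1. Overview of Main Results

Theorem 1 answers Q.1. A consistent algorithm exists if and only if the class is covered by countably many relatively closed pieces, each with a common optimal solution. Moreover, if some algorithm has limit inferior success probability above $1/2$ on every problem, then every rate $e^{-o(w)}$ is attainable. Hence $\exp(-\text{const}\sqrt w)$, or any other fixed rate strictly slower than exponential, is the best attainable rate for no class.

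Theorem 2 completes the answer to Q.2 when solution sets are finite. Exponential convergence is possible if and only if each piece can be given a positive threshold so that, for every problem, the pieces it cannot refute at their thresholds share a solution.

Theorem 3 answers Q.3 for convex Lipschitz problems on compact domains.

Section 7 applies the criteria. Either the gap assumption or the level-set assumption alone suffices for global convergence. Without both, convergence can be impossible even for convex problems. Under the level-set assumption, and with no constraint binding at an optimal solution, convergence on an infinite lattice can be exponential in the *total* budget.

## 4. NOTATION AND CONVENTION

(i) We identify a problem with the function $P=(g,h_1,\dots,h_c):\mathbb X\to\mathbb R^{c+1}$, where $c\ge1$. We write $h=\max_ih_i$, and add a subscript when the problem must be named. The optimal value is $g^*$ and the set of optimal solutions is $\mathscr G(P)$. We fix an enumeration of $\mathbb X$.

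(ii) A *class* $\mathcal P$ is any set of problems with $\mathscr G(P)\neq\emptyset$. Except on mixed spaces, limits and closures of problems refer to pointwise convergence, which is metrizable.

(iii) A run at $x$ returns $P(x)$ plus centered noise whose law may depend on $x$. Each run uses fresh, independent noise, so common random numbers are not considered. The simulation is *Gaussian* if the noise is $\mathcal N(0,\sigma^2I)$ for a fixed $\sigma>0$.

(iv) An *algorithm* is a sequence of procedures indexed by the budget $w$. The $w$th procedure makes runs at $X_1,\dots,X_w$, each chosen from the earlier outputs and an independent seed, and returns $Z_w\in\mathbb X$. Unused runs are made at a fixed point and ignored. A *one-stage* procedure fixes all its points in advance. A *two-stage* procedure uses two such batches.

(v) The error probability is $e_w(P)=\Pr_P\{Z_w\notin\mathscr G(P)\}$. Convergence on $P$ is *exponential* if $\limsup_w w^{-1}\log e_w(P)<0$. A *sublinear rate* is a function $\psi:\mathbb N\to[1,\infty)$ with $\psi(w)/w\to0$.

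(vi) A *plan* is a probability vector $\pi$ on $\mathbb X$ with finite support. For a problem $Q$ and a nonempty set $\mathcal C$ of problems, define

$$
\|Q-P\|_\pi^2=\sum_x\pi(x)\|Q(x)-P(x)\|_2^2,\qquad
D(Q,\mathcal C)=\sup_\pi\ \inf_{P\in\mathcal C}\|Q-P\|_\pi^2 .
$$

Thus $D(Q,\mathcal C)$ measures how fast the best plan refutes all of $\mathcal C$ when the truth is $Q$. Taking $\pi$ uniform on finite sets shows that $D(Q,\mathcal C)=0$ exactly when $Q$ lies in the closure of $\mathcal C$.

## 5. ALGORITHM OVERVIEW AND LISTING

The algorithms rest on two conditions. In each, $\mathcal P=\bigcup_j\mathcal C_j$ is a finite or countable union of nonempty pieces.

**Condition C.1.** There are pieces $\mathcal C_j$ and points $x_j\in\mathbb X$ such that, for every $Q\in\mathcal P$,

$$
D(Q,\mathcal C_j)=0\quad\Longrightarrow\quad x_j\in\mathscr G(Q).
$$

**Condition C.2.** There are pieces $\mathcal C_j$ and thresholds $\kappa_j>0$ such that, with $A_j=\bigcap_{P\in\mathcal C_j}\mathscr G(P)$, every $Q\in\mathcal P$ satisfies

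$$
\bigcap\{A_j:\ D(Q,\mathcal C_j)<\kappa_j\}\neq\emptyset .
$$

The first algorithm returns the solution of the earliest piece that fits the data. The quantities $N_w$ and $\tau_w$ come from Lemma 2 below.

> **Algorithm FIT** (one stage)
>
> *Require:* budget $w$; a sublinear rate $\psi$; the pairs $(\mathcal C_j,x_j)$ of C.1.
>
> 1. Estimate $P$ at the first $N_w$ points of $\mathbb X$, or at all points if there are fewer.
> 2. Find the least $j$ such that some member of $\mathcal C_j$ is within $\tau_w$ of every estimated coordinate.
> 3. Return $x_j$.

The second algorithm must also decide where to sample. List the plans with rational weights as $\pi_1,\pi_2,\dots$, and let $s_k$ be the size of the support of $\pi_k$. To *execute $\pi$ at precision $\ell$* is to make $\lceil\ell\pi(x)\rceil$ runs at each $x$ in its support and form the sample means $\hat Q$. Write $d_{j,k}(\hat Q)=\inf_{P\in\mathcal C_j}\|\hat Q-P\|_{\pi_k}$.

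> **Algorithm REFUTE** (two stages)
>
> *Require:* budget $w$; the pairs $(\mathcal C_j,\kappa_j)$ of C.2.
>
> 1. For each $j\le\log_2w$, put $m=\lfloor 2^{-j}w\rfloor$ and $\rho=\sqrt{\kappa_j}/6$, and test $\mathcal C_j$ as follows.
>    - *Pilot.* For every $k$ with $s_k^2\le\ell_k:=\lfloor2^{-k-2}m\rfloor$, execute $\pi_k$ at precision $\ell_k$. Let $K$ be the least such $k$ whose estimate satisfies $d_{j,k}\ge4\rho$. If there is none, accept $\mathcal C_j$.
>    - *Verification.* Otherwise, execute $\pi_K$ afresh at precision $\lfloor m/4\rfloor$. Reject $\mathcal C_j$ if the new estimate satisfies $d_{j,K}\ge2\rho$, and accept it if not.
> 2. Let $j_1<j_2<\cdots$ be the accepted indices. Take the largest $r$ with $A_{j_1}\cap\dots\cap A_{j_r}\ne\emptyset$, and return the first point of that intersection.

Either algorithm returns the first point of $\mathbb X$ if its rule selects nothing.

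An execution at precision $\ell\ge s_k$ uses at most $2\ell$ runs. So the pilot and the verification each use at most $m/2$ runs, and REFUTE stays within its budget. All pilots form the first stage and all verifications form the second.

Two features of REFUTE matter. A pilot for a late plan is short and unreliable, but it cannot reject a piece by itself, because verification always receives a fixed share of that piece's budget. Also, later pieces can only narrow the set of answers allowed by earlier pieces. This is what handles ties.

## 6. MAIN RESULTS

The positive results use one of the following assumptions. The algorithms do not need to know $\sigma$.

**Assumption 1.** *For some $\sigma<\infty$, every noise coordinate at every point has variance at most $\sigma^2$.*

**Assumption 2.** *For some $\sigma<\infty$, every noise coordinate $\xi$ at every point satisfies $\mathrm Ee^{\lambda\xi}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$.*

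The first two lemmas are tools, and their proofs are in the Appendix. Both remain valid on the mixed spaces of Section 6.3.

**Lemma 1.** *Fix a procedure with budget $w$, and let the simulation be Gaussian.*

*(i) If $P_k\to Q$ pointwise, then $\Pr_{P_k}\to\Pr_Q$ in total variation.*

*(ii) Let $V=\sigma^{-2}\sum_{t\le w}\|P(X_t)-Q(X_t)\|_2^2$. Every event $B$ with $\Pr_Q(B)>0$ satisfies*

$$
\Pr\nolimits_P(B)\ \ge\ \Pr\nolimits_Q(B)^2\exp\big(-\mathrm E_Q[V\mid B]\big).
$$

**Lemma 2.** *For every sublinear rate $\psi$ there are $N_w\to\infty$, $\tau_w\to0$, and a one-stage scheme with the following property. It uses at most $w$ runs to estimate $P$ at any $N_w$ or fewer prescribed points, and its estimates take values in a countable set. Under Assumption 1, for all large $w$, every estimated coordinate is within $\tau_w$ of the truth with probability at least $1-e^{-\psi(w)}$.*

Since these estimates take countably many values, any decision based on them is measurable.

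### 6.1. Consistency and Near-Exponential Convergence

**Theorem 1.** *For every class $\mathcal P$, the following are equivalent.*

*(a) Condition C.1 holds.*

*(b) Under Gaussian simulation, some algorithm satisfies $\liminf_w\Pr_P\{Z_w\in\mathscr G(P)\}>1/2$ for every $P\in\mathcal P$.*

*(c) For every sublinear rate $\psi$, there is a one-stage algorithm such that, for every $P\in\mathcal P$ and every simulation satisfying Assumption 1, $e_w(P)\le e^{-\psi(w)}$ for all large $w$.*

*Proof.* Statement (c), with $\psi(w)=\sqrt w$, implies (b).

Assume (a) and run FIT on $P\in\mathcal C_j$. On the event of Lemma 2, $P$ itself fits the estimates, so FIT selects an index $i\le j$.

Consider an index $i\le j$ with $x_i\notin\mathscr G(P)$. Condition C.1 gives $D(P,\mathcal C_i)>0$. So there are a plan $\pi$ and $\delta>0$ with $\|P-P'\|_\pi\ge\delta$ for all $P'\in\mathcal C_i$. For large $w$, every point in the support of $\pi$ is sampled. Any $P'$ that fits the estimates then satisfies $\|P-P'\|_\pi\le2\tau_w\sqrt{c+1}<\delta$, so $i$ is not selected. There are finitely many such $i$, which proves (c).

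Assume (b). For $x\in\mathbb X$ and an integer $m\ge1$, let

$$
\mathcal C_{x,m}=\Big\{P\in\mathcal P:\ h_P(x)\le0,\ \ \Pr\nolimits_P\{g_P(Z_w)=g_P(x)\}\ge\tfrac12\ \text{ for all }w\ge m\Big\}.
$$

These sets cover $\mathcal P$, since $P\in\mathcal C_{x,m}$ when $x\in\mathscr G(P)$ and $m$ is large. Attach the point $x$ to each nonempty $\mathcal C_{x,m}$.

Let $Q\in\mathcal P$ be the limit of problems $P_k\in\mathcal C_{x,m}$. Then $h_Q(x)\le0$. Fix $w\ge m$, and let $B_k$ be the event $\{g_{P_k}(Z_w)=g_{P_k}(x)\}$. Lemma 1(i) gives $\liminf_k\Pr_Q(B_k)\ge1/2$. On the event that infinitely many $B_k$ occur, $g_Q(Z_w)=g_Q(x)$. Therefore

$$
\Pr\nolimits_Q\{g_Q(Z_w)=g_Q(x)\}\ge\tfrac12\qquad\text{for all }w\ge m .
$$

For large $w$, the event $\{Z_w\in\mathscr G(Q)\}$ has probability above $1/2$, so the two events intersect. Hence $g_Q(x)=g_Q^*$ and $x\in\mathscr G(Q)$. This is C.1. □

The pieces in this proof are defined through the *value* of the output. That is why the argument covers algorithms that move forever among infinitely many optimal solutions.

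**Remark 2.** The budget need not be known in advance. Run the procedures with budgets $1,2,4,\dots$ in turn, and report the latest completed result. That result used more than a quarter of the effort so far. Exponential convergence is therefore preserved, and the rate $\psi$ is obtained by starting from the sublinear rate $\tilde\psi(m)=\max_{w\le4m}\psi(w)$. With $\psi(w)=\sqrt w$, the Borel–Cantelli lemma shows that $Z_w$ is eventually optimal with probability one.

### 6.2. Exponential Convergence

We first analyze the test inside REFUTE.

**Lemma 3.** *Let Assumption 2 hold, let $Q$ be the true problem, and fix $j$. If $Q\in\mathcal C_j$, the probability that $\mathcal C_j$ is rejected decays exponentially in $w$. If $D(Q,\mathcal C_j)\ge\kappa_j$, the probability that it is accepted decays exponentially in $w$.*

*Proof.* If $\bar\xi$ is the mean of $n$ independent copies of a noise coordinate, Assumption 2 gives $\mathrm E\exp(n\bar\xi^2/4\sigma^2)\le\sqrt2$. By convexity of the exponential, the vector of sample means from $n$ runs at $x$ satisfies

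$$
\mathrm E\exp\Big(\frac{n\|\hat Q(x)-Q(x)\|_2^2}{4\sigma^2(c+1)}\Big)\le\sqrt2 .
$$

Execute $\pi_k$ at precision $\ell$. Different points are independent, and $x$ receives at least $\ell\pi_k(x)$ runs. Markov's inequality gives

$$
\Pr\{\|\hat Q-Q\|_{\pi_k}\ge\rho\}\le2^{s_k/2}\exp\Big(-\frac{\ell\rho^2}{4\sigma^2(c+1)}\Big).\tag{1}
$$

In the verification, $\ell=\lfloor m/4\rfloor$ and $s_K\le\sqrt\ell$. Conditionally on the pilot, (1) is thus exponentially small in $w$, *uniformly in the selected plan*. Note also that $d_{j,k}$ is 1-Lipschitz with respect to $\|\cdot\|_{\pi_k}$.

If $Q\in\mathcal C_j$, then $d_{j,K}(Q)=0$. Rejection requires a verification error of at least $2\rho$, which proves the first claim.

Suppose $D(Q,\mathcal C_j)\ge\kappa_j$. Choose a plan $\pi$ with $\inf_{P\in\mathcal C_j}\|Q-P\|_\pi^2\ge0.9\kappa_j$. Then choose a rational plan $\pi_{k^*}\ge0.9\pi$. It satisfies $d_{j,k^*}(Q)\ge0.9\sqrt{\kappa_j}>5\rho$.

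For large $w$, the pilot executes each of $\pi_1,\dots,\pi_{k^*}$ at a precision proportional to $w$. By (1), all $k^*$ errors are below $\rho$ except with exponentially small probability. In that case $K$ exists, $K\le k^*$, and $d_{j,K}(Q)>3\rho$. A verification error below $\rho$ then forces rejection. □

**Theorem 2.** *(i) If $\mathcal P$ satisfies C.2, then REFUTE converges exponentially on every $P\in\mathcal P$, for every simulation satisfying Assumption 2.*

*(ii) Suppose $\mathscr G(P)$ is finite for every $P\in\mathcal P$. If, under Gaussian simulation, some algorithm converges exponentially on every $P\in\mathcal P$, then C.2 holds.*

*Proof of Theorem 2(i).* Let $P\in\mathcal C_j$. Apply Lemma 3 to the first $j$ pieces. Except with exponentially small probability, $\mathcal C_j$ is accepted and every $\mathcal C_i$ with $i<j$ and $D(P,\mathcal C_i)\ge\kappa_i$ is rejected.

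Every accepted index $i\le j$ then satisfies $D(P,\mathcal C_i)<\kappa_i$. By C.2, the corresponding sets $A_i$ have a common point. The intersection chosen in Step 2 therefore includes the index $j$, and $Z_w\in A_j\subseteq\mathscr G(P)$. □

*Proof of Theorem 2(ii).* For a finite set $A\subseteq\mathbb X$ and an integer $m\ge1$, let

$$
\mathcal C_{A,m}=\{P\in\mathcal P:\ \mathscr G(P)=A,\ \ e_w(P)\le e^{-w/m}\text{ for all }w\ge m\}.
$$

The nonempty sets among these form a countable cover of $\mathcal P$. Give $\mathcal C_{A,m}$ the threshold $\sigma^2/(2m)$.

Fix $Q\in\mathcal P$ and put $p=1/(4|\mathscr G(Q)|)$. Since $e_w(Q)\to0$, some $x\in\mathscr G(Q)$ has $\Pr_Q\{Z_w=x\}\ge2p$ for infinitely many $w$. For each such $w$, choose a finite set $F_w$ for which the event

$$
B_w=\{Z_w=x,\ \ X_1,\dots,X_w\in F_w\}
$$

has $\Pr_Q(B_w)\ge p$. Let $\pi^w(y)$ be the expected fraction of runs made at $y$, under $Q$ and conditionally on $B_w$. This is a plan.

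Take any piece $\mathcal C_{A,m}$ with $x\notin A$, and any $P$ in it. Under $P$, the event $B_w$ is an error. For the budgets above with $w\ge m$, Lemma 1(ii) gives

$$
e^{-w/m}\ \ge\ \Pr\nolimits_P(B_w)\ \ge\ p^2\exp\big(-w\|Q-P\|_{\pi^w}^2/\sigma^2\big).
$$

The plan $\pi^w$ does not depend on $P$, so

$$
D(Q,\mathcal C_{A,m})\ \ge\ \sigma^2\Big(\frac1m-\frac{2\log(1/p)}{w}\Big).
$$

For large $w$, this exceeds the threshold. Hence $x\in A$ for every piece that lies below its threshold at $Q$. This is C.2. □

The two theorems together give the classification.

**Corollary 1 (Trichotomy).** *Under Gaussian simulation, every class $\mathcal P$ satisfies exactly one of the following.*

*(I) Some algorithm converges exponentially on every $P\in\mathcal P$.*

*(II) No algorithm does so. However, for each sublinear rate $\psi$, some algorithm has $e_w(P)\le e^{-\psi(w)}$ for every $P\in\mathcal P$ and all large $w$.*

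*(III) Every algorithm has $\limsup_we_w(P)\ge1/2$ for some $P\in\mathcal P$.*

*Regime III holds if and only if C.1 fails. If all solution sets are finite, regime I holds if and only if C.2 holds.*

### 6.3. Mixed Spaces

Now let $\mathbb X=\mathbb K\cap(\mathbb Z^d\times\mathbb R^n)$, where $\mathbb K$ is compact and convex. Let $\mathcal P$ be any class of feasible problems whose functions $g,h_i$ are convex and Lipschitz on $\mathbb K$. The Lipschitz constants are unknown and may vary over the class. Runs may be made anywhere in $\mathbb X$, and we give $\mathcal P$ the supremum norm over $\mathbb X$.

Exact optimality is too much to ask here. We ask for exact feasibility and a vanishing optimality gap.

**Condition C.3.** The class is a countable union of relatively closed pieces $\mathcal C_j$ with the following property. For each $P\in\mathcal C_j$ and $\eta>0$, there is a point $x$ with $g_P(x)\le g_P^*+\eta$ that is feasible for every problem in some neighborhood of $P$ in $\mathcal C_j$.

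We use the mixed-integer Helly theorem (Hoffman 1979, Averkov and Weismantel 2012). It states that finitely many convex subsets of $\mathbb R^{d+n}$ have a common point in $\mathbb Z^d\times\mathbb R^n$ whenever every $H=(n+1)2^d$ or fewer of them do.

**Theorem 3.** *For such a class, the following are equivalent.*

*(a) Condition C.3 holds.*

*(b) Under Gaussian simulation, some algorithm satisfies $\Pr_P\{h(Z_w)\le0,\ g(Z_w)\le g^*+\eta\}\to1$ for every $P\in\mathcal P$ and $\eta>0$.*

*(c) For every sublinear rate $\psi$, there is a one-stage algorithm with the following property. For every $P\in\mathcal P$ and every simulation satisfying Assumption 1, there are $\eta_w\to0$ such that, for all large $w$,*

$$
\Pr\nolimits_P\{h(Z_w)>0\ \text{ or }\ g(Z_w)>g^*+\eta_w\}\le e^{-\psi(w)} .
$$

*Proof.* Statement (c), with $\psi(w)=\sqrt w$, implies (b).

Assume (b). Put $\alpha=1/(3H)$ and

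$$
\mathcal C_m=\{P\in\mathcal P:\ \Pr\nolimits_P\{h_P(Z_w)\le0\}\ge1-\alpha\text{ for all }w\ge m\}.
$$

These sets cover $\mathcal P$. They are relatively closed, by the limiting argument in the proof of Theorem 1.

Fix $P\in\mathcal C_m$ and $\eta>0$, and let $E=\{x\in\mathbb X:g_P(x)\le g_P^*+\eta\}$. Choose $w\ge m$ such that the law $\nu$ of $Z_w$ under $P$ has $\nu(E)\ge1-\alpha$. By Lemma 1(i), $P$ has a neighborhood $U$ on which the law of $Z_w$ stays within total variation distance $\alpha$ of $\nu$. Thus the feasible set of every $P'\in U\cap\mathcal C_m$ has $\nu$-measure at least $1-2\alpha$.

Any $H$ sets chosen from $E$ and these feasible sets intersect, because $2\alpha H<1$. All of them are compact, and each is the trace on $\mathbb Z^d\times\mathbb R^n$ of a convex set. Helly's theorem and compactness give a point in all of them. This is C.3. (The last step is the centerpoint argument; see Basu and Oertel 2017.)

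Assume (a). Apply Lemma 2 to the first $N_w$ terms of a dense sequence in $\mathbb X$. Every point of $\mathbb X$ is within some $\delta_w\to0$ of these terms. Choose $L_w\to\infty$ with $L_w\delta_w\to0$. Let $U_w$ consist of the members of $\mathcal P$ whose coordinates are $L_w$-Lipschitz and within $\tau_w$ of all the estimates.

The algorithm takes the least $j$ with $\mathcal C_j\cap U_w\ne\emptyset$ and picks a problem $P'$ in that set. It returns a minimizer of $g_{P'}$ over the points that are feasible for *every* member of $\mathcal C_j\cap U_w$. If this is not possible, it returns a fixed point.

Let $P$ be the true problem, and work on the event of Lemma 2. For large $w$ we have $P\in U_w$, and every member of $U_w$ is coordinatewise within $r_w=2\tau_w+2L_w\delta_w\to0$ of $P$. The pieces are relatively closed, so for large $w$ the selected piece is the first one containing $P$.

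Fix $\eta>0$ and take the point $x$ given by C.3. For large $w$ it is feasible for all of $\mathcal C_j\cap U_w$, so the minimizer exists. The minimizer is feasible for $P$, and

$$
g_P(Z_w)\le g_P(x)+2r_w\le g_P^*+\eta+2r_w .
$$

The budget from which this holds is deterministic. Letting $\eta$ decrease slowly with $w$ proves (c). □

## 7. EXAMPLES

The regimes below refer to Gaussian simulation. Sections 7.1–7.3 concern lattices.

### 7.1. Which Assumptions Are Needed

**Corollary 2.** *Fix any $\varphi:\mathbb X\to(0,\infty)$. Consider all problems that have an optimal solution and, for some $\eta>0$, satisfy $h(y)\ge\eta\varphi(y)$ whenever $g(y)<g^*$. This class satisfies C.1.*

*Proof.* For $x\in\mathbb X$ and an integer $k\ge1$, take the problems with $h(x)\le0$ in which every $y$ satisfies $g(y)\ge g(x)$ or $h(y)\ge\varphi(y)/k$. These requirements survive pointwise limits and make $x$ optimal. □

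With $\varphi\equiv1$, this class contains every problem that has an optimal solution and satisfies *either* the gap assumption *or* the level-set assumption. It also contains every convex problem on $\mathbb Z$ that has an optimal solution. There, all better points lie on one side of a given optimal point, and convexity makes $h$ smallest at the nearest of them. Other choices of $\varphi$ allow violations that vanish at infinity at any prescribed speed.

### 7.2. A Convex Class That Cannot Be Solved

Let $\mathbb X=\{0,1\}\times\{0,1,2,\dots\}$. One may read the first variable as the purchase of an extra server and the second as a free buffer size. Put

$$
g(i,k)=i,\qquad h(1,k)=-1,\qquad h(0,k)=a_k,
$$

where $(a_k)$ ranges over all convex nonincreasing sequences in $[0,1]$. The cost is linear and known, and strictly feasible points exist. The constraint is nonincreasing in both variables. It agrees with its convex envelope, because each of the two layers lies in a face of $[0,1]\times[0,\infty)$.

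**Corollary 3.** *This class lies in regime III.*

*Proof.* The class is compact. If C.1 held, Baire's theorem would make the closure of some piece contain a nonempty open set. All problems in that set would share an optimal solution.

As $t\downarrow0$, both $(1-t)a_k+t$ and $(a_k-tk)_+$ converge pointwise to $a_k$ within the class. The first sequence is positive, so its optimal solutions have $i=1$. The second reaches zero, so its optimal solutions have $i=0$. Every nonempty open set contains problems of both kinds, which is a contradiction. □

This example also shows that the constant $1/2$ in Theorem 1 is sharp. The problems whose sequence reaches zero are covered by Corollary 2. Toss a fair coin, and either return $(1,0)$ or run FIT for those problems. The limit inferior of the success probability is then at least $1/2$ on the whole class.

### 7.3. Exponential Convergence on Infinite Lattices

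Define the margin of a problem by

$$
\Delta(P)=\min\Big\{\inf_{x\in\mathscr G(P)}(-h(x)),\ \ \inf_{y\notin\mathscr G(P)}\max\{h(y),\,g(y)-g^*\}\Big\}.
$$

Let $\mathcal P_+$ be the class of problems with a finite nonempty solution set and $\Delta(P)>0$. It contains every feasible problem that satisfies the level-set assumption and has no constraint binding at an optimal solution.

**Corollary 4.** *(i) The class $\mathcal P_+$ lies in regime I.*

*(ii) If $\mathbb X$ is infinite, no one-stage algorithm converges exponentially on all of $\mathcal P_+$.*

*(iii) If $|\mathbb X|\ge2$, the class of all feasible problems satisfying the level-set assumption lies in regime II.*

*Proof.* (i) Take the pieces $\{P:\mathscr G(P)=A,\ \Delta(P)\ge1/k\}$ with thresholds $1/(4k^2)$. Fix $Q$ and $x\in\mathscr G(Q)$, and consider a piece with $x\notin A$. Pick $a\in A$, and let $\pi$ put weight $1/2$ on each of $x$ and $a$.

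Let $P$ belong to the piece. If $h_Q(a)>0$ or $h_P(x)\ge1/k$, then $h_P$ and $h_Q$ differ by at least $1/k$ at one of the two points. Otherwise, $g_Q(x)\le g_Q(a)$ and $g_P(x)\ge g_P(a)+1/k$, so the two objective discrepancies sum to at least $1/k$. In both cases $\|Q-P\|_\pi^2\ge1/(4k^2)$. Thus $x$ lies in every piece's set $A$ for which $Q$ is below the threshold, and C.2 holds.

(ii) Let $P$ have constraints equal to $-1$, with $g=0$ at one point and $g=1$ elsewhere. Choose $M$ of the other points. One of them, say $y$, receives at most $w/M$ runs in expectation for infinitely many $w$. For a one-stage algorithm, this expectation does not depend on the problem.

Let $Q$ agree with $P$ except that $g_Q(y)=-1$. If the algorithm is consistent on $Q$, Lemma 1(ii) with $B=\{Z_w=y\}$ gives $e_w(P)\ge\frac14\exp(-8w/(M\sigma^2))$ for infinitely many $w$. Since $M$ is arbitrary, convergence on $P$ is not exponential.

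(iii) Condition C.1 holds by Corollary 2. Take $P$ with at least two feasible points and a unique optimal solution $x$, at which $h_1(x)=0$. Let $Q$ agree with $P$ except that $h_1(x)=t>0$. If the algorithm is consistent on $Q$, Lemma 1(ii) with $B=\{Z_w\ne x\}$ gives $e_w(P)\ge\frac14\exp(-wt^2/\sigma^2)$ for large $w$. Since $t$ is arbitrary, convergence on $P$ is not exponential. □

One might hope to replace C.2 by the requirement that problems with different solutions be far apart at some point. The following example shows that this fails.

Let $\mathbb X$ consist of two points $a,b$ and disjoint blocks $B_1,B_2,\dots$ with $|B_k|=k$. Put $g(a)=0$, $g(b)=1$, and $g=2$ on the blocks. Away from $a$, put $h=-1$, except at *marked* block points, where $h=-2$. The class is the union of the following closed sets.

- In $\mathcal Q_0$, we have $h(a)=0$ and every block has exactly one mark. The solution is $a$.
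- In $\mathcal Q_k$, for $k\ge1$, we have $h(a)=1/k$, block $B_k$ has no mark, and every other block has exactly one. The solution is $b$.

Condition C.1 holds, and problems with different solutions differ by $1$ at some point.

Suppose C.2 held. By Baire's theorem, the closure of some $\mathcal C_j\cap\mathcal Q_0$ contains all members of $\mathcal Q_0$ with given marks in the first $k_0$ blocks. For $k>k_0$, take $Q\in\mathcal Q_k$ with those marks. Given a plan, mark the point of $B_k$ with least weight and set $h(a)=0$. The resulting problem lies in that closure, which shows that $D(Q,\mathcal C_j)\le1/k+1/k^2$.

For large $k$ this is below $\kappa_j$. Yet $A_j\subseteq\{a\}$, while any piece containing $Q$ allows only $b$. So C.2 fails, and the class lies in regime II.

### 7.4. Two Classes on Mixed Spaces

A *slice* of $\mathbb X$ is the set of its points with a given integer part.

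**Corollary 5.** *In the setting of Section 6.3, the following hold.*

*(i) Consider the problems whose optimal solutions all lie in one slice $S$, and for which some point of $S$ strictly satisfies every constraint that does not hold throughout $S$. This class satisfies C.3.*

*(ii) Let $\mathbb X=[0,1]$ and $g(u)=-u$, and let $h$ range over the convex 1-Lipschitz functions that vanish on $[0,1/2]$. This class violates C.3.*

*Proof.* (i) Index the pieces by a slice $S$, a set $I$ of constraints, a point $s$ in a fixed countable dense subset of $S$, and an integer $k\ge1$. The piece is defined by the closed conditions

$$
h_i\le0\text{ on }S\ \ (i\in I),\qquad h_i(s)\le-\tfrac1k\ \ (i\notin I),\qquad \max\{h,\ g-g(s)\}\ge\tfrac1k\text{ off }S .
$$

These pieces cover the class. To see this, let $I$ index the constraints that hold throughout $S$. By compactness, $\max\{h,g-g^*\}\ge2\lambda$ off $S$ for some $\lambda>0$. By convexity and density, some admissible $s$ has $g(s)\le g^*+\lambda$ and strictly satisfies the constraints outside $I$. Now take $k$ large.

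For $P$ in a piece, an optimal solution $x^*$ lies in $S$. For $t\in(0,1)$, the point $(1-t)x^*+ts$ is feasible for all nearby problems in the piece. Its objective value tends to $g^*$ as $t\downarrow0$.

(ii) The class is compact, so Baire's theorem gives a closed piece containing a nonempty open set. If $h$ is in that set, so is $\tilde h=(h-t)_+$ for small $t>0$, and $\tilde h$ vanishes on $[0,1/2+t]$. The functions $(1-t')\tilde h+t'(u-1/2)_+$ converge to $\tilde h$ as $t'\downarrow0$, and their feasible set is $[0,1/2]$. A point that is feasible throughout a neighborhood of $\tilde h$ therefore has optimality gap at least $t$ for $\tilde h$. □

Part (i) allows a constraint to bind on the entire optimal slice, as happens when it involves only the integer variables. Part (ii) shows that the difficulty Nagaraj and Pasupathy (2015) foresaw for constraint relaxation can defeat every algorithm.

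## 8. CONCLUDING REMARKS

For exact solution on integer-ordered spaces with Gaussian output, a class is solvable exponentially fast, solvable at every rate short of exponential, or not solvable with asymptotic reliability above one half. Unbounded domains alone do not prevent exponential convergence. Binding constraints can remove it, and binding constraints combined with violations that vanish at infinity can remove consistency itself.

Four limitations remain.

(i) The necessity of C.2 is proved only for finite solution sets.

(ii) The results say whether a positive exponent is attainable. They do not identify the best exponent or bound the budget at which a rate takes hold.

(iii) FIT and REFUTE require distances to the pieces, and these may be hard to compute for a given class.

(iv) We have not classified nonconvex problems on mixed spaces, or simulations that use common random numbers.

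## Appendix. Proofs of Lemmas

*Proof of Lemma 1.* Let $Y_t$ be the $t$th output, and put

$$
M=\sigma^{-2}\sum_{t\le w}\langle P(X_t)-Q(X_t),\,Y_t-Q(X_t)\rangle .
$$

The seed and the sampling rule do not depend on the problem. So the density of $\Pr_P$ with respect to $\Pr_Q$ is $e^{M-V/2}$. With $P=P_k$, this density tends to $1$ pointwise, and Scheffé's lemma gives (i).

Applying the density formula to the mean function $2Q-P$ gives $\mathrm E_Qe^{-M-V/2}=1$. By the Cauchy–Schwarz inequality,

$$
\big(\mathrm E_Q[e^{-V/2}\mathbf 1_B]\big)^2\le\mathrm E_Q[e^{M-V/2}\mathbf 1_B]\ \mathrm E_Q[e^{-M-V/2}]=\Pr\nolimits_P(B).
$$

Jensen's inequality, applied conditionally on $B$, gives (ii). □

*Proof of Lemma 2.* We use the median of means (Nemirovsky and Yudin 1983). Put $r=w/\psi(w)$, which tends to infinity. For $r\ge1$, define

$$
N_w=\lfloor r^{1/4}\rfloor,\qquad b=\lfloor r^{1/2}\rfloor,\qquad k=\lfloor\psi(w)r^{1/4}\rfloor,\qquad\tau_w=r^{-1/8}.
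$$

At each point, take $k$ blocks of $b$ runs. This uses at most $N_wbk\le w$ runs. Estimate each coordinate by the median of its block means, rounded to the nearest multiple of $\tau_w$.

By Chebyshev's inequality, a block mean errs by more than $\tau_w/2$ with probability at most $4\sigma^2/(b\tau_w^2)$. This is below $1/4$ for large $w$. Hoeffding's inequality then shows that the median errs by more than $\tau_w/2$ with probability at most $e^{-k/8}$. Rounding adds at most $\tau_w/2$. The union bound $(c+1)N_we^{-k/8}$ is at most $e^{-\psi(w)}$ for large $w$, because $\psi\ge1$ and $r\to\infty$. □
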